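# Estimation and Testing for Varying Coefficients under Feedback: Exact Minimax Rates without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the varying coefficient model $Y=\sum_{s=1}^d f_s(X_s)T_s+\varepsilon$ when the errors are martingale differences with bounded conditional fourth moments and the predictors may depend on past errors in any way. Stationarity and mixing are replaced by an observable condition. The multipliers $T_s$ are at most $\log n$ in size, and in each of $M\le\log^2 n$ consecutive blocks the Gram matrix of a fine piecewise polynomial basis has its eigenvalues in a known interval $[\lambda,\Lambda]$. Let $d\ge3$ be fixed, let $f_2,\dots,f_d$ have integer Sobolev smoothness $q$, and let $f_1$ have integer Hölder smoothness at least $q$. We find the minimax rates, up to constants, for estimating $f_1$ at a point, estimating it when it is constant, and testing its constancy. Each problem has its univariate rate if and only if $\limsup M_c/M<1$, where

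$$M_c=\frac{\log n}{(4q+2)\log\{(\Lambda+\lambda)/(\Lambda-\lambda)\}}.$$

Above this threshold, feedback costs asymptotically exactly the fraction $M_c/M$ of the sample in interval estimation of a constant coefficient. The bounds are attained by gradient descent run backward in time.

KEY WORDS: Gradient descent; Martingale differences; Minimax lower bound; Persistent excitation; Weak exogeneity

## 1 INTRODUCTION

Structured nonparametric models are attractive because each of their parts can usually be analysed at the univariate rate. An important example is the varying coefficient model of Hastie and Tibshirani (1993),

$$Y_i=\sum_{s=1}^d f_s(X_{is})T_{is}+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$

Yang, Härdle and Park (2002) argued that inference in (1) should be as easy as in one dimension. They estimated each coefficient at the univariate rate, developed a test of constancy, and noted that a constant coefficient is root-$n$ estimable. Their errors may influence future predictors, as in an autoregression. They could permit this *feedback* because their predictors are stationary and geometrically $\beta$-mixing.

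Later work strengthened the univariate principle under independence or mixing (Ahmad, Leelahanon and Li 2005, Liu and Yang 2010, Lee, Mammen and Park 2012, Wahl 2014). Without feedback, no such assumption is needed for rates: one conditions on the design, and a well-conditioned Gram matrix suffices. In this paper we ask what must take the place of mixing when feedback is present.

The closest results concern linear regression. Mikusheva and Sølvsten (2023) showed that feedback can make least squares inconsistent when there are many regressors, and corrected it for linear feedback of finite duration. Khamaru et al. (2021) proved that adaptive sampling can inflate the minimax error of one coefficient by the square root of the dimension. Their bound does not require subsamples to be informative. Lin, Ying et al. (2023) reduced this loss by limiting the number of adaptive regressors, and Lin, Khamaru and Wainwright (2023) treated semiparametric models with a known sampling rule. For short panels, Chamberlain (2022) showed that feedback combined with multidimensional individual effects can destroy identification. To our knowledge, no matching upper and lower bounds have been published for (1) under unrestricted feedback.

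We show that the answer depends on how many times in succession the sample identifies the model. Suppose that each of $M$ consecutive blocks has a Gram matrix with eigenvalues in $[\lambda,\Lambda]$, where $0<\lambda<\Lambda$, and put

$$\kappa=\Lambda/\lambda,\qquad \rho=\frac{\kappa-1}{\kappa+1}.$$

Let $d\ge3$ and let the nuisance coefficients have smoothness $q$. Under the assumptions in the Appendix, if $\limsup M/M_c<1$, the minimax error for a constant coefficient is of exact order

$$\rho^{M}n^{-q/(2q+1)}.\tag{2}$$

Thus a well-conditioned full sample, which is the case $M=1$, gives only the nonparametric rate of the nuisance functions. Each further block gains the factor $\rho$. This is the classical contraction factor of gradient descent, and our lower bound shows that no estimator improves on it.

The quantity (2) equals $n^{-1/2}$ at $M=M_c$. The same threshold governs pointwise estimation and testing. We obtain the rates of all three problems below, at and above it.

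The paper is arranged as follows. Section 2 constructs the estimator and Section 3 the test. Section 4 contains the minimax theorems, which are the main results. Section 5 gives examples. The assumptions and proofs are collected in the Appendix.

## 2 ESTIMATION OF VARYING COEFFICIENTS

Let $X_{is}\in[0,1]$. The variables $X_{i1},\dots,X_{id}$ may be different, or some of them may coincide. The function $f_1$ has $p$ bounded derivatives, and the others have $q\le p$ square integrable derivatives. We write $\|\cdot\|$ for the $L_2[0,1]$ norm or the operator norm, and $|\cdot|$ for the Euclidean norm.

For $K$ a power of two, let $\mathcal S_K$ consist of the functions that are polynomials of degree less than $p$ on each of $K$ equal intervals. Let $\Pi_K$ be the orthogonal projection onto $\mathcal S_K$. Identify $h=(h_1,\dots,h_d)\in\mathcal S_K^d$ with its vector of orthonormal coordinates, so that $|h|^2=\sum_s\|h_s\|^2$. Define $\phi_i$ and $b$ by

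$$\phi_i^Th=\sum_{s=1}^d h_s(X_{is})T_{is},\qquad b=(\Pi_Kf_1,\dots,\Pi_Kf_d).$$

Divide the sample into consecutive blocks $I_1,\dots,I_M$ of length $N=n/M$, and set $G_j=N^{-1}\sum_{i\in I_j}\phi_i\phi_i^T$. Our design condition is the observable event

$$\mathcal E_n=\Big\{\lambda I\preceq G_j\preceq\Lambda I\text{ for all }j,\quad \max_{i,s}|T_{is}|\le\log n\Big\}.\tag{3}$$

Its lower eigenvalue bound is a quantitative, blockwise form of the identifiability condition of Yang, Härdle and Park (2002).

Let $\tilde b$ be the full-sample least squares estimator over $\mathcal S_{k_0}^d$, where $k_0$ is the largest power of two not exceeding $n^{1/(2q+1)}$. Put $\tilde\varepsilon_i=Y_i-\phi_i^T\tilde b$. Choose $m\in\{1,\dots,M\}$ and the step sizes

$$\eta_j=m^{-1/3}/\Lambda\quad(j\le m),\qquad \eta_j=2/(\lambda+\Lambda)\quad(j>m).$$

Starting from $b^{(M+1)}=\tilde b$, visit the blocks in reverse order and average the last $m$ iterates:

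$$b^{(j)}=b^{(j+1)}+\frac{\eta_j}{N}\sum_{i\in I_j}\phi_i\big(Y_i-\phi_i^Tb^{(j+1)}\big),\qquad \hat b=\frac1m\sum_{j=1}^m b^{(j)}.\tag{4}$$

Let $\hat f_1$ be the first component of $\hat b$. We estimate a constant coefficient by $\int\hat f_1$, and the value $f_1(x_0)$ by $(\Pi_J\hat f_1)(x_0)$ for a suitable power of two $J\le K$.

Reversing time to obtain predictable weights is a known device; see Deshpande et al. (2018) and Kowshik et al. (2021), and compare the forward deviations of Arellano and Bover (1995). The averaging follows Polyak and Juditsky (1992). The two step sizes are chosen to make both the bias and the variance sharp. Define

$$e_n=n^{-q/(2q+1)},\qquad \delta_m=\rho^{M-m}e_n,\qquad v_m=(mN)^{-1/2},\qquad V_m=\frac{1+(3+\kappa^3)m^{-1/3}}{\lambda mN}.$$

**Theorem 1** *Under assumptions A1, A2 and A4, for large $n$ and every $m$,*

$$\hat b-b=\sum_{i=1}^nW_i\varepsilon_i+B,$$

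*where $W_i$, given in (A.7), depends only on the first $i$ design points. On $\mathcal E_n$,*

$$\sum_{i=1}^nW_iW_i^T\preceq\frac{\lambda V_m}{m}\sum_{j=1}^mG_j^{-1}\preceq V_mI.\tag{5}$$

*Moreover, $E(|B|^2;\mathcal E_n)\le C(\delta_m^2+v_m^2\,nK^{-2q})$.*

Let $\mathcal P_n$ be the class of all pairs of coefficient functions and data laws satisfying A1–A3. Within this class the conditional variance of the estimator need not stabilize. Normality can still be obtained by adding the missing variance.

**Theorem 2** *Assume A4 and $\delta_m/v_m\to0$. For nonrandom unit vectors $u=u_n$, put $\hat\omega^2=\sum_i(u^TW_i)^2\tilde\varepsilon_i^2$. Let $\sigma^2$ be the variance bound in A1, and let $\zeta\sim N(0,1)$ be independent of the data. Then, uniformly over $\mathcal P_n$,*

$$\frac{u^T(\hat b-b)+(\sigma^2V_m-\hat\omega^2)_+^{1/2}\,\zeta}{\sigma V_m^{1/2}}\xrightarrow{\mathcal L}N(0,1).$$

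*Along any sequence in $\mathcal P_n$ for which $\hat\omega^2/v_m^2$ converges in probability to a positive constant, we also have $u^T(\hat b-b)/\hat\omega\xrightarrow{\mathcal L}N(0,1)$.*

## 3 TESTING FOR VARYING COEFFICIENTS

Consider the hypothesis that $f_1$ is constant, and measure departures from it by $\|f_1-\int f_1\|$. Define

$$m_0=\min\{m\ge1:\delta_m\ge v_m\},\qquad \delta_*=\delta_{m_0},\qquad v_*=v_{m_0}.\tag{6}$$

Since $e_n\ge n^{-1/2}$, we have $m_0\le M$. Put

$$r_n=\delta_*+(\delta_*v_*)^{2p/(4p+1)}.$$

Compute (4) with $m=m_0$. Let $J$ be the largest power of two not exceeding $(\delta_*v_*)^{-2/(4p+1)}$. Let $\Gamma$ be the orthogonal projection that sends $h$ to $(\Pi_Jh_1-\int h_1,0,\dots,0)$. The test statistic is

$$U_n=|\Gamma\hat b|^2-\sum_{i=1}^n|\Gamma W_i|^2\tilde\varepsilon_i^2 .$$

**Theorem 3** *Assume A4. For each $\alpha\in(0,1)$ there are constants $C_1,C_2$ such that, for large $n$ and throughout $\mathcal P_n$, the test that rejects when $U_n>C_1r_n^2$ has level at most $\alpha$, and has power at least $1-\alpha$ whenever $\|f_1-\int f_1\|\ge C_2r_n$.*

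The critical value is conservative. The product $\delta_*v_*$ arises because feedback can align the remainder $B$ with the noise. The next section shows that no test avoids this term.

## 4 MINIMAX RATES

All procedures may be randomized. We call $a_n$ the minimax estimation rate if, for each $\alpha\in(0,1/2)$, there are $c,C>0$ such that for large $n$:

- some estimator has error above $Ca_n$ with probability at most $\alpha$ throughout the class;
- every estimator has error at least $ca_n$ with probability at least $1/2-\alpha$ somewhere in the class.

Similarly, $a_n$ is the minimax testing rate if the smallest sum of maximal error probabilities is at most $\alpha$ at separation $Ca_n$ and at least $1-\alpha$ at separation $ca_n$.

**Theorem 4** *Let $d\ge3$ and assume A4. The minimax rates over $\mathcal P_n$ are:*

*(i) $\delta_*$ for estimating $\theta$ in the submodel $f_1\equiv\theta$;*

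*(ii) $\delta_*^{2p/(2p+1)}$ for estimating $f_1(x_0)$ at a fixed $x_0\in[0,1]$;*

*(iii) $\delta_*+(\delta_*v_*)^{2p/(4p+1)}$ for testing that $f_1$ is constant.*

Note that $\rho^{M_c}e_n=n^{-1/2}$. If $\limsup M/M_c<1$, then eventually $m_0=1$, and (i) becomes (2).

**Corollary 1** *Under the conditions of Theorem 4, each of the univariate rates $n^{-1/2}$, $n^{-p/(2p+1)}$ and $n^{-2p/(4p+1)}$ is attainable in its respective problem if and only if $\limsup M_c/M<1$.*

Above the threshold we also obtain the constant, for the interval criterion of Huber (1968). Let $\Phi$ be the standard normal distribution function.

**Theorem 5** *Let $d\ge3$, assume A4, and suppose that $M_c/M\to\pi_0\in[0,1)$. In the submodel $f_1\equiv\theta$ of $\mathcal P_n$, for every $x>0$,*

$$\inf_{\hat\theta}\sup_P\max\Big[P\{\sqrt n(\hat\theta-\theta)\ge x\},\,P\{\sqrt n(\hat\theta-\theta)\le-x\}\Big]\to\Phi\Big(-\frac{x\sqrt{\lambda(1-\pi_0)}}{\sigma}\Big).$$

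This is the value for a one-parameter Gaussian regression with information $\lambda/\sigma^2$ per observation, after the last $M_c$ blocks have been discarded.

The lower bounds rest on one construction. We place a Gaussian prior on $(f_2,f_3)$ and follow the difference between its posterior means under two hypotheses about $f_1$. Each design point is chosen so that this difference cancels the difference in $f_1$. The two hypotheses then give the same law for the data.

To keep a block well conditioned, the hidden direction must turn by an angle whose cosine is about $\rho$. A difference of posterior means can only move by mean-zero steps, so each turn lengthens it by a factor of about $1/\rho$. This can continue until it reaches the posterior uncertainty $e_n$. For testing, we hide the running posterior mean of a random alternative, which can be much shorter than the alternative itself.

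The upper bounds hold for every fixed $d$, and the procedures use $\lambda,\Lambda,p,q$ and the moment bounds. The lower bounds need two nuisance coefficients, and we do not claim them for $d=2$. The least favourable designs are nonstationary, and their feedback rule varies with the unknown functions, as $\mathcal P_n$ permits. They have uniformly bounded multipliers, distinct smoothing variables and i.i.d. normal errors.

## 5 EXAMPLES

Mixing is one way to obtain (3) with many blocks, but it is not the only one.

**Proposition 1** *Assume A1 and A4, let the $T_{is}$ be uniformly bounded, and let $\lambda<\lambda'\le\Lambda'<\Lambda$. Then A3 holds for large $n$ in either of the following cases:*

*(i) for some integer $1\le L\le n^{1/5}$ and all $i$, almost surely $\lambda'I\preceq E(\phi_i\phi_i^T\mid\mathcal F_{i-L})\preceq\Lambda'I$;*

*(ii) the design is strictly stationary and geometrically $\beta$-mixing, and $\lambda'I\preceq E\phi_1\phi_1^T\preceq\Lambda'I$.*

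In either case one may take $M$ of order $\log^2n$, so that $\pi_0=0$. Case (i) allows the design law to depend permanently on the distant past.

For twice differentiable coefficients, $p=q=2$, Theorem 4 gives the following rates when $d\ge3$.

| Number of blocks | Constant coefficient | Value at a point | Test of constancy |
|---|---|---|---|
| $M$ fixed | $n^{-2/5}$ | $n^{-8/25}$ | $n^{-2/5}$ |
| $\rho^M\asymp n^{-a}$, $0<a<1/10$ | $n^{-2/5-a}$ | $n^{-8/25-4a/5}$ | $n^{-2/5-4a/9}(\log n)^{2/9}$ |
| $\rho^M\asymp n^{-a}$, $a>1/10$ | $n^{-1/2}$ | $n^{-2/5}$ | $n^{-4/9}$ |

## APPENDIX: PROOFS

### Preliminaries

We use the following assumptions.

A1: *There is a filtration $(\mathcal F_i)$, taken to be trivial for $i<0$, such that $(\mathbf X_i,\mathbf T_i)$ is $\mathcal F_{i-1}$-measurable and $\varepsilon_i$ is $\mathcal F_i$-measurable. Almost surely,*
$$E(\varepsilon_i|\mathcal F_{i-1})=0,\qquad \sigma_i^2:=E(\varepsilon_i^2|\mathcal F_{i-1})\le\sigma^2,\qquad E(\varepsilon_i^4|\mathcal F_{i-1})\le\sigma_4,$$
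*where $\sigma>0$ and $\sigma_4\ge3\sigma^4$ are fixed.*

A2: *For integers $p\ge q\ge1$, the function $f_1$ and its weak derivative $f_1^{(p)}$ are bounded by 1, and $\|f_s\|\le1$, $\|f_s^{(q)}\|\le1$ for $s\ge2$. Continuous versions are used.*

A3: *$P(\mathcal E_n)\ge1-1/n$.*

A4: *$n=MN$ with $N$ even and $1\le M\le\log^2n$. Also $nK^{-2q}\to0$ and $K\le n^{3/5}$.*

Constants $C$ may depend on $d,p,q,\lambda,\Lambda,\sigma,\sigma_4$, but not on $n,M,m$ or the law. Throughout, $n$ is large. Note that $|\phi_i|^2\le CK\max_sT_{is}^2$.

We quote two results.

- *Matrix Freedman inequality* (Tropp 2011). Suppose that symmetric martingale differences of dimension $D$ have norms at most $R$, and that their predictable quadratic variation has norm at most $w$. Then their sum has norm at least $x$ with probability at most $2D\exp\{-x^2/(2w+2Rx/3)\}$.
- *Martingale central limit theorem* (Hall and Heyde 1980, Corollary 3.1). The row sums of a martingale difference array converge to $N(0,1)$ if the sum of conditional variances tends to 1 and the sum of conditional fourth moments tends to 0, both in probability.

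Put $a_i=Y_i-\varepsilon_i-\phi_i^Tb$.

**Lemma A.1** *On $\mathcal E_n$, $\sum_ia_i^2\le CnK^{-2q}$. Furthermore,*
$$E(|\tilde b-b|^2;\mathcal E_n)\le Ce_n^2,\qquad E\Big\{\sum_i(\tilde\varepsilon_i-\varepsilon_i)^2;\mathcal E_n\Big\}\le Cne_n^2.$$

**Proof.** On each of the $K$ intervals, let $h_s$ equal the supremum of $|f_s-\Pi_Kf_s|$ over that interval. The projection $\Pi_K$ is uniformly bounded in supremum norm. For $s\ge2$, Taylor's formula therefore bounds this supremum by $CK^{1/2-q}$ times the $L_2$ norm of $f_s^{(q)}$ on the interval. For $s=1$ the bound is $CK^{-p}$. Hence $\|h_s\|\le CK^{-q}$. Since $h_s\in\mathcal S_K$, (3) gives $\sum_ih_s(X_{is})^2T_{is}^2\le n\Lambda\|h_s\|^2$, which proves the first claim.

Let $\Pi$ be the projection onto $\mathcal S_{k_0}^d$. Then $|b-\Pi b|\le Ce_n$, so $a_i'=a_i+\phi_i^T(b-\Pi b)$ satisfies $\sum_i a_i'^2\le Cne_n^2$ on $\mathcal E_n$. On this event the normal equations give

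$$|\tilde b-\Pi b|\le(n\lambda)^{-1}\Big|\sum_i\Pi\phi_i\varepsilon_i\Big|+(n\lambda)^{-1/2}\Big(\sum_ia_i'^2\Big)^{1/2}.$$

The first sum has $dpk_0$ orthonormal coordinates. Stop each just before its squared weights sum to more than $n\Lambda$. This changes nothing on $\mathcal E_n$, and each stopped coordinate has second moment at most $\sigma^2n\Lambda$. As $k_0/n\le e_n^2$, the second claim follows. The third follows from $\tilde\varepsilon_i-\varepsilon_i=a_i-\phi_i^T(\tilde b-b)$. ■

The next lemma uses Wilson's (2000) representation of a normal law as a mixture of uniform laws on long intervals.

**Lemma A.2** *Let $0<\ell\le\gamma/4$. There is a Markov kernel that moves every real number by a distance in $[\ell,\ell(1+4\ell/\gamma)]$, and under which a $N(0,\gamma^2)$ variable and its image form an exchangeable pair.*

**Proof.** By scaling, take $\gamma=1$. For $0<y<1$ let
$$H_y=\big[-\sqrt{-2\log(1-y)},\ \sqrt{-2\log y}\,\big).$$
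Its length $L_y$ exceeds 1, and $\{y:z\in H_y\}$ has measure $e^{-z^2/2}$. Given $z$, draw $y$ uniformly from this set. If $z$ is standard normal, it is then conditionally uniform on $H_y$.

Put $n_y=\lfloor L_y/(2\ell)\rfloor\ge1/(4\ell)$. Cut $H_y$ into $2n_y$ equal half-open pieces, whose length lies in $[\ell,\ell(1+1/n_y)]$. Exchange the first piece with the second by translation, the third with the fourth, and so on. This map is an involution that preserves the uniform law. ■

**The least favourable designs.** Let $d\ge3$ and fix $m\in\{0,\dots,M-1\}$. Take a smooth $\psi_0$ with compact support in $(0,1)$, $\int\psi_0=0$ and $\int\psi_0^2=1$. Divide $[0,1]$ into $k=\lceil n^{1/(2q+1)}\rceil$ equal cells. On cell $l$ put $\psi(x)=\psi_0(kx-l+1)$ and

$$(f_2(x),f_3(x))^T=\psi(x)\xi_l .$$

The $\xi_l$ are independent $N(0,\gamma^2I_2)$ vectors, with $\gamma^2=c_1k/n$. Set $f_s=0$ for $s\ge4$. We have $\|f_2^{(q)}\|^2+\|f_3^{(q)}\|^2=k^{2q-1}\|\psi_0^{(q)}\|^2\sum_l|\xi_l|^2$. By the law of large numbers, for small $c_1$ these functions satisfy A2 with probability tending to one.

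Put $\bar\lambda=(\lambda+\Lambda)/2$, so that $[\lambda,\Lambda]=\bar\lambda[1-\rho,1+\rho]$. Let $\iota=\log^{-2}n$, $\lambda_n=\lambda+\bar\lambda\iota$ and $D=c_2\gamma\rho^{M-m}$. The constants $c_1,c_2>0$ are fixed in Lemma A.3. For $m<j\le M$ define

$$t_j=\rho^{(j-m+1)/2}/16,\qquad \rho_j=\rho-4t_j-\iota,\qquad A_j=t_jD\rho^{-(j-m-1)}.$$

Then $\rho/2\le\rho_j\le\rho$ and

$$A_j\asymp\delta_m\,\rho^{-(j-m)/2}.\tag{A.1}$$

For $m\le j\le M$ let $\gamma_j^2=(1-\rho)\rho^{M-j}\gamma^2/4$. These numbers sum to at most $\gamma^2/4$.

We generate a *record*, consisting of the observations and some auxiliary variables. The construction takes as input bounded functions $g_i$ on $[0,1]$. Each $g_i$ may depend on the record preceding $(\mathbf X_i,\mathbf T_i)$, subject to

$$g_i=0\quad(i\le mN),\qquad \|g_i\|\le A_j\quad(i\in I_j,\ j>m).\tag{A.2}$$

Each cell carries a state $(\mu_l,\Sigma_l,\Delta_l)$, which is a function of the record and starts at $(0,\gamma^2I_2,0)$. Write $\Delta^\perp$ for the rotation of $\Delta$ by a right angle. There are two design rules, indexed by $\nu\in\{0,1\}$, and two kinds of step.

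*Observation step $i$.* Let $l=l(i)\equiv i\pmod k$. Draw independently:

- $X_{i2}$ and $X_{i3}$ uniformly from cell $l$;
- $X_{is}$ uniformly from $[0,1]$ for $s\ge4$;
- symmetric random signs $\zeta_1,\dots,\zeta_d$.

Write $\psi_2=\psi(X_{i2})$ and $\psi_3=\psi(X_{i3})$. If $i\le mN$, draw $X_{i1}$ uniformly from $[0,1]$ and put $T_{is}=\lambda_n^{1/2}\zeta_s$. If $i\in I_j$ with $j>m$, draw $X_{i1}$ from the density $\pi_i=1+(g_i^2-\|g_i\|^2)/(2A_j^2)$, and put

$$\binom{z_2}{z_3}=\sqrt2\,\zeta_2\frac{\Delta_l^\perp}{|\Delta_l|}-\zeta_1g_i(X_{i1})\frac{\Delta_l}{|\Delta_l|^2},$$

$$\mathbf T_i=\{\bar\lambda/\pi_i(X_{i1})\}^{1/2}\,(\psi_2\psi_3\zeta_1,\ \psi_3z_2,\ \psi_2z_3,\ \zeta_4,\dots,\zeta_d)^T.$$

With $\chi_i=(\psi_2T_{i2},\psi_3T_{i3})^T$, the nuisance part of the regression is $\chi_i^T\xi_l$. In both cases,

$$g_i(X_{i1})T_{i1}+\chi_i^T\Delta_l=0.\tag{A.3}$$

After $Y_i$ is recorded, make the simultaneous updates

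$$\mu_l\leftarrow\mu_l+\frac{\Sigma_l\chi_i(Y_i-\chi_i^T\mu_l)}{\sigma^2+\chi_i^T\Sigma_l\chi_i},\qquad \Sigma_l\leftarrow\Sigma_l-\frac{\Sigma_l\chi_i\chi_i^T\Sigma_l}{\sigma^2+\chi_i^T\Sigma_l\chi_i}.$$

*Turn $j$.* Turn $m$ takes place just before block $m+1$. For $j>m$, turn $j$ takes place in the middle of block $j$. The following is done independently in every cell.

At turn $m$ put $e=(1,0)^T$ and $\ell=D$. At later turns put $e=\Delta_l^\perp/|\Delta_l|$ and $\ell=|\Delta_l|(\rho_j^{-2}-1)^{1/2}$. Under rule $\nu$, draw

$$Z^\nu\sim N\big\{\gamma_j^2e^T\Sigma_l^{-1}(\xi_l-\mu_l-\nu\Delta_l),\ \gamma_j^2-\gamma_j^4e^T\Sigma_l^{-1}e\big\}.$$

Obtain $Z^{1-\nu}$ from $Z^\nu$ by the kernel of Lemma A.2 with parameters $(\ell,\gamma_j)$. Record $(Z^0,Z^1)$ and update

$$\mu_l\leftarrow\mu_l+Z^0e,\qquad \Sigma_l\leftarrow\Sigma_l-\gamma_j^2ee^T,\qquad \Delta_l\leftarrow\Delta_l+(Z^1-Z^0)e.$$

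**Lemma A.3** *For sufficiently small fixed $c_1,c_2$, the construction is well defined for all values of $\xi$ and of the responses. We always have $|T_{is}|\le C$ and $\gamma^2I/2\preceq\Sigma_l\preceq\gamma^2I$. During block $j>m$ we have $A_j/|\Delta_l|\le t_j$, and turn $j$ rotates $\Delta_l$ by an angle whose cosine lies in $(0,\rho_j]$.*

**Proof.** Since $\sum_jt_j\le C$ and $M\iota\le1$, the product $\prod_j(\rho/\rho_j)$ is bounded by a constant $C'\geq1$. We show by induction that after turn $j$,

$$D\rho^{-(j-m)}\le|\Delta_l|\le3C'D\rho^{-(j-m)}.\tag{A.4}$$

If this holds at the earlier turns, then at turn $j$ we have $\ell\le6C'c_2\gamma\rho^{M-j}$. Hence $4\ell/\gamma_j\le Cc_2\rho^{(M-j)/2}$. Choose $c_2$ so that these bounds sum to at most 1. Then Lemma A.2 applies.

Turn $m$ gives a length between $D$ and $D(1+4\ell/\gamma_m)$. Each later increment is orthogonal to $\Delta_l$, so it multiplies the length by a factor between $\rho_j^{-1}$ and $\rho_j^{-1}(1+4\ell/\gamma_j)$. The product of the factors $1+4\ell/\gamma_j$ is less than 3. This proves (A.4), and with it $A_j/|\Delta_l|\le t_j$. The cosine of the rotation is the old length divided by the new one.

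Since $\pi_i\ge1/2+g_i^2/(2A_j^2)$, the vectors $\mathbf T_i$ and $\chi_i$ are bounded independently of $c_1,c_2$. A cell is visited at most $2n/k$ times, and each visit decreases $\Sigma_l$ by at most $C\gamma^4$ in norm. The total is at most $Cc_1\gamma^2\le\gamma^2/4$ for small $c_1$. The turns remove at most another $\gamma^2/4$. ■

Let $E_i'$ denote expectation given $\xi$ and the record preceding $(\mathbf X_i,\mathbf T_i)$.

**Lemma A.4** *Under either rule, for every $\xi$ and however the responses are generated, $P(\mathcal E_n)\ge1-1/n$.*

**Proof.** Put $\bar G_j=N^{-1}\sum_{i\in I_j}E_i'\phi_i\phi_i^T$. We first show that

$$\|\bar G_j/\bar\lambda-I\|\le\rho-\iota+Ck/N.\tag{A.5}$$

Each cell is visited $\{1+O(k/N)\}N/(2k)$ times in each half block. For $j\le m$ this gives $\|\bar G_j-\lambda_nI\|\le Ck/N$, and (A.5) follows.

For $j>m$ and $h\in\mathcal S_K^d$, put $\tilde h=(\psi_3h_2(X_{i2}),\psi_2h_3(X_{i3}))^T$. Then $E_i'|\tilde h|^2=k\int_{\text{cell }l}(h_2^2+h_3^2)$. Averaging over the signs and cancelling $\pi_i$, we get

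$$\frac{E_i'(\phi_i^Th)^2}{\bar\lambda}=\int_0^1E_i'\Big\{\psi_2\psi_3h_1(x)-g_i(x)\frac{\tilde h^T\Delta_l}{|\Delta_l|^2}\Big\}^2dx+2E_i'\frac{(\tilde h^T\Delta_l^\perp)^2}{|\Delta_l|^2}+\sum_{s\ge4}\|h_s\|^2.$$

Now average over the block. Inside the braces, the first summand has mean square $\|h_1\|^2$, and the second has mean square at most $2t_j^2(\|h_2\|^2+\|h_3\|^2)$. So the average of the first term is within $4t_j|h|^2$ of $\|h_1\|^2$.

For unit vectors $e,e'$ in the plane, $ee^T+e'e'^T$ has eigenvalues $1\pm e^Te'$. Apply this in each cell to $\Delta_l^\perp/|\Delta_l|$ before and after the turn. By Lemma A.3, the average of the second term is within $(\rho_j+Ck/N)|h|^2$ of $\|h_2\|^2+\|h_3\|^2$. This proves (A.5).

The matrix Freedman inequality applies to $G_j-\bar G_j$ with $R,w\le CK/N$. It gives
$$P(\|G_j-\bar G_j\|>\bar\lambda\iota/2)\le CK\exp\{-\iota^2N/(CK)\}.$$
By A4, the sum of these probabilities over $j$ is at most $1/n$, and $k/N=o(\iota)$. ■

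Let $Q_\nu$ be the joint law of $\xi$ and the record when rule $\nu$ is used and

$$Y_i=\nu g_i(X_{i1})T_{i1}+\chi_i^T\xi_{l(i)}+\varepsilon_i,$$

where each $\varepsilon_i$ is a fresh $N(0,\sigma^2)$ variable.

**Lemma A.5** *The record has the same law under $Q_0$ and $Q_1$. Under $Q_\nu$, given the record after any step, the $\xi_l$ are independent with laws $N(\mu_l+\nu\Delta_l,\Sigma_l)$.*

**Proof.** We use induction over the steps. The conditional law of a design point depends on the record but not on $\xi$ or $\nu$, so drawing it leaves the posterior unchanged. By (A.3), the predictive law of $Y_i$ is $N(\chi_i^T\mu_l,\sigma^2+\chi_i^T\Sigma_l\chi_i)$ for both values of $\nu$. Gaussian conditioning gives the stated updates and leaves $\Delta_l$ unchanged.

At a turn, given the record, $(\xi_l,Z^\nu)$ is jointly normal, with $Z^\nu\sim N(0,\gamma_j^2)$ and $\mathrm{cov}(\xi_l,Z^\nu)=\gamma_j^2e$. By exchangeability, the law of $(Z^0,Z^1)$ does not depend on $\nu$. Given $Z^\nu$, the other member of the pair is independent of $\xi$. The new posterior is therefore $N(\mu_l+\nu\Delta_l+Z^\nu e,\ \Sigma_l-\gamma_j^2ee^T)$, which agrees with the update. Both kinds of step preserve independence across cells. ■

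For a fixed function $f_1$, let $P_{f_1}$ be the joint law obtained from rule 1, with the same formulas for the states, and responses

$$Y_i=f_1(X_{i1})T_{i1}+\chi_i^T\xi_{l(i)}+\varepsilon_i.\tag{A.6}$$

Given $\xi$, both $Q_0$ and $P_{f_1}$ follow model (1), with first coefficients $0$ and $f_1$ respectively. They satisfy A1 when $\mathcal F_{i-1}$ is generated by the record up to and including $(\mathbf X_i,\mathbf T_i)$. They satisfy A3 by Lemma A.4. Hence, if $f_1$ satisfies A2, both are within $o(1)$ in total variation of mixtures over $\mathcal P_n$. By Lemma A.5, lower bounds can therefore be proved by comparing $P_{f_1}$ with $Q_1$.

**Lemma A.6** *Let $|x|\le|y|\le\sigma$ and $|t|<1$. Then*
$$\mathrm{KL}\Big\{N(x,\sigma^2)\,\Big\|\,\tfrac{1+t}2N(y,\sigma^2)+\tfrac{1-t}2N(-y,\sigma^2)\Big\}\le\frac{(x-ty)^2}{2\sigma^2}+Cy^4.$$

**Proof.** Take $\sigma=1$, $t=\tanh z$ and $F=\log\cosh$. For $Y\sim N(x,1)$, the divergence equals $(x^2+y^2)/2-E\{F(z+yY)-F(z)\}$. The first four derivatives of $F$ are bounded, $EY^2=1+x^2$ and $EY^3=O(|y|)$. By Taylor's formula the expectation is $txy+(1-t^2)y^2/2+O(y^4)$. ■

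### Proof of main results

**Proof of Theorem 1.** Define matrices $R_0=0$ and

$$L_j=R_{j-1}+m^{-1}1\{j\le m\}I,\qquad R_j=L_j(I-\eta_jG_j),\qquad W_i=\frac{\eta_j}{N}L_j\phi_i\quad(i\in I_j).\tag{A.7}$$

The matrix $L_j$ depends only on the design in earlier blocks. By (4),
$$L_j(b^{(j)}-b)=R_j(b^{(j+1)}-b)+\sum_{i\in I_j}W_i(\varepsilon_i+a_i).$$
Summing over $j$ gives the decomposition, with $B=R_M(\tilde b-b)+\sum_iW_ia_i$.

Work on $\mathcal E_n$. Fix a unit vector $u$, and put $x_j=L_j^Tu$, $y_j=R_j^Tu$ and $\eta=m^{-1/3}/\Lambda$. The norm of $I-\eta_jG_j$ is at most $1-\eta\lambda$ for $j\le m$ and at most $\rho$ for $j>m$. Hence

$$|x_j|\le\kappa m^{-2/3}\rho^{(j-m-1)_+},\qquad |y_M|\le\kappa\rho^{M-m}.\tag{A.8}$$

For $j\le m$,
$$|x_j|^2-|y_j|^2\ge\eta(2-\eta\Lambda)\,x_j^TG_jx_j,\qquad |x_j|^2-|y_{j-1}|^2\le2u^Tx_j/m.$$
Summation and the Cauchy–Schwarz inequality give

$$\eta(2-\eta\Lambda)\sum_{j\le m}x_j^TG_jx_j\le\frac2m\Big(\sum_{j\le m}u^TG_j^{-1}u\Big)^{1/2}\Big(\sum_{j\le m}x_j^TG_jx_j\Big)^{1/2}.$$

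Since $(1-z/2)^{-2}\le1+3z$ on $[0,1]$, it follows that

$$\sum_{j\le m}\eta^2x_j^TG_jx_j\le\frac{1+3m^{-1/3}}{m^2}\sum_{j\le m}u^TG_j^{-1}u.$$

For $j>m$ we have $\eta_j^2\Lambda/(1-\rho^2)=1/\lambda$. So (A.8) gives $\sum_{j>m}\eta_j^2x_j^TG_jx_j\le\kappa^3m^{-4/3}/\Lambda$. Now (5) follows from $\sum_i(u^TW_i)^2=N^{-1}\sum_j\eta_j^2x_j^TG_jx_j$ and $1/\Lambda\le u^TG_j^{-1}u\le1/\lambda$.

Finally, $|B|\le\kappa\rho^{M-m}|\tilde b-b|+(V_m\sum_ia_i^2)^{1/2}$, and Lemma A.1 applies. ■

For the next two proofs, note from (A.8) that on $\mathcal E_n$ we have $|W_i|^2\le\bar w:=CK\log^2n/N^2$. By A4, $\bar w\,n^{1/3}=o(1/n)$. Set $W_i=0$ from the first index at which either this bound or $\sum_{i'\le i}W_{i'}W_{i'}^T\preceq V_mI$ fails. The modified weights are predictable, satisfy both bounds surely, and agree with the original ones on $\mathcal E_n$.

Let $\Gamma$ be any nonrandom orthogonal projection of rank $J'$, and put $w_i=\Gamma W_i$. Then $\sum_i|w_i|^2\le J'V_m$. Since $ne_n^2\le n^{1/3}$, Lemma A.1 gives $\sum_i|w_i|^2(\tilde\varepsilon_i-\varepsilon_i)^2=o_p(1/n)$. By the Cauchy–Schwarz inequality,

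$$\sum_i|w_i|^2(\tilde\varepsilon_i^2-\varepsilon_i^2)=o_p(\sqrt{J'}\,v_m^2).\tag{A.9}$$

These stochastic orders, and those in the next two proofs, are uniform over $\mathcal P_n$.

**Proof of Theorem 2.** Put $w_i=u^TW_i$ and $\omega^2=\sum_iw_i^2\sigma_i^2\le\sigma^2V_m$. The martingale $\sum_iw_i^2(\varepsilon_i^2-\sigma_i^2)$ has variance at most $C\bar wV_m=o(V_m^2)$. Together with (A.9), this gives $\hat\omega^2-\omega^2=o_p(V_m)$. Theorem 1 gives $|B|=o_p(v_m)$.

It therefore suffices to consider
$$\Big\{\sum_iw_i\varepsilon_i+(\sigma^2V_m-\omega^2)^{1/2}\zeta\Big\}\Big/(\sigma V_m^{1/2}).$$
Write $\zeta$ as a sum of $n$ independent $N(0,1/n)$ variables. The display becomes a martingale whose conditional variances sum to exactly 1. Its conditional fourth moments sum to at most $C\bar w/V_m+3/n\to0$. The central limit theorem applies along every sequence of laws, which gives uniformity. For the last assertion, apply it directly to $\sum_iw_i\varepsilon_i$. ■

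**Proof of Theorem 3.** We have $J\le n^{2/(4p+1)}\le K$, and $\Gamma$ has rank at most $pJ$. Put $w_i=\Gamma W_i$, $S_i=\sum_{i'\le i}w_{i'}\varepsilon_{i'}$ and $F_i=V_mI-\sum_{i'\le i}w_{i'}w_{i'}^T$. The matrix $F_i$ is predictable and lies between $0$ and $V_mI$. Hence

$$E(S_i^TF_iS_i\mid\mathcal F_{i-1})\le S_{i-1}^TF_{i-1}S_{i-1}-(w_i^TS_{i-1})^2+\sigma^2V_m|w_i|^2.$$

Summing gives $E\sum_i(w_i^TS_{i-1})^2\le\sigma^2pJV_m^2$. Consequently

$$|S_n|^2-\sum_i|w_i|^2\varepsilon_i^2=2\sum_i(w_i^TS_{i-1})\varepsilon_i=O_p(\sqrt J\,v_*^2).$$

Put $x=|\Gamma b|$. Then $|S_n|=O_p(\sqrt Jv_*)$, $(\Gamma b)^TS_n=O_p(xv_*)$ and $|B|=O_p(\delta_*)$. With (A.9) and $v_*\le\delta_*$, we obtain

$$U_n=|\Gamma b+\Gamma B|^2+O_p(xv_*+\sqrt J\,\delta_*v_*)=x^2+O_p(xr_n+r_n^2).$$

Under the hypothesis, $x=0$. In general, $x\ge\|f_1-\int f_1\|-CJ^{-p}$ and $J^{-p}\le Cr_n$. Choose first $C_1$ and then $C_2$ sufficiently large. ■

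**Proof of Theorem 4.** *Upper bounds.* Take $m=m_0$. By Theorem 1, $u^T(\hat b-b)=O_p(|u|\delta_*)$ for nonrandom $u$. The functional $h\mapsto\int h_1$ has norm 1, which gives (i). The functional $h\mapsto(\Pi_Jh_1)(x_0)$ has norm at most $C\sqrt J$, and its bias is at most $CJ^{-p}$. Taking $J\asymp\delta_*^{-2/(2p+1)}$ gives (ii). Part (iii) is Theorem 3.

*Two-point lower bounds.* From now on use the least favourable designs with $m=m_0-1$. By (6),

$$\delta_m=\rho\delta_*,\qquad mN\delta_*^2\le\rho^{-2},\qquad v_*^2=\{(m+1)N\}^{-1}.\tag{A.10}$$

Let $g$ be a fixed function with $\|g\|\le c\delta_*$, and put $g_i=g$ for $i>mN$. For small $c$, (A.1) implies (A.2). The conditional laws that define $Q_1$ and $P_g$ differ only for the first $mN$ responses. Therefore

$$\mathrm{KL}(Q_1\|P_g)=\frac{mN\lambda_n\|g\|^2}{2\sigma^2}\le Cc^2.$$

By Lemma A.5 and Pinsker's inequality, the laws of the data under $Q_0$ and $P_g$ are within $Cc$ in total variation.

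For (i), take $g\equiv c\delta_*$. For (ii), take a small multiple of $\ell^p\psi_1\{(x-x_0)/\ell\}$, where $\ell=\delta_*^{2/(2p+1)}$ and $\psi_1$ is smooth and compactly supported with $\psi_1(0)=1$. The choice $g(x)=c\delta_*(2x-1)$ gives the lower bound $\delta_*$ in (iii).

*The remaining lower bound for testing.* Put $r=(\delta_*v_*)^{2p/(4p+1)}$. We may assume that $\delta_*<r$. Let $J=\lceil r^{-1/p}\rceil$, and let $\Psi(x)$ be the vector of the $J$ orthonormal functions $\sqrt J\psi_0(Jx-l+1)$. As in Ingster and Suslina (2003), take $f_1=\theta^T\Psi$, where the coordinates of $\theta$ are independent and uniform on $\{-\tau,\tau\}$, with $\tau=cJ^{-p-1/2}$.

For small $c$, each such $f_1$ satisfies A2 and is at distance at least $2^{-p}cr$ from the constants. Since $r^{4+1/p}=(\delta_*v_*)^2$,

$$\sqrt J\,\tau^2\le c^2\delta_*v_*,\qquad \tau^2\le c^2(\delta_*v_*/r)^2\le c^2/N.\tag{A.11}$$

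Also $1/n\le\delta_*v_*\le n^{-5/6}\log n$. Hence $nr^4\to0$, $J/\log n\to\infty$ and $J\le2n^{2/5}$. In what follows, $C$ does not depend on $c$.

Let $\bar P$ be the average of $P_{f_1}$ over $\theta$. Define

$$\varphi_i=T_{i1}\Psi(X_{i1}),\qquad S_i(\xi)=\sum_{i'<i}\varphi_{i'}(Y_{i'}-\chi_{i'}^T\xi_{l(i')}),\qquad \bar\theta_i(\xi)=\tau\tanh\{\tau S_i(\xi)/\sigma^2\},$$

with $\tanh$ applied coordinatewise. The vector $\varphi_i$ has at most one nonzero entry, $|\varphi_i|^2\le CJ$, and $E_i'\varphi_i\varphi_i^T\preceq\Lambda I$.

Given $\xi$ and the record, the design rule does not involve $\theta$. Thus under $\bar P$, given $\xi$ and the record preceding $Y_i$, the coordinates of $\theta$ are independent with mean vector $\bar\theta_i=\bar\theta_i(\xi)$.

Let $\hat\xi_i=(\mu_l+\Delta_l)_l$ be computed from the states just before observation $i$, and put $\hat\theta_i=\bar\theta_i(\hat\xi_i)$. This is a function of the record. For $i\in I_j$ with $j>m$, choose
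$$g_i=\hat\theta_i^T\Psi\cdot1\{|\hat\theta_i|\le A_j\}.$$
Then (A.2) holds. Let $i^*$ be the first index at which the indicator vanishes, or $n+1$ if there is none. We show in three steps that $Q_1$ is close to $\bar P$. All expectations are under $Q_1$.

*Step 1: $\hat\theta_i$ is close to $\bar\theta_i$.* Write $S_i(\hat\xi_i)-S_i(\xi)=H_i(\xi-\hat\xi_i)$. The two columns of $H_i$ belonging to cell $l$ are the sum of $\varphi_{i'}\chi_{i'}^T$ over the earlier visits to that cell.

The conditional mean of $\varphi_i\chi_i^T$ is zero for $i\le mN$. In block $j>m$ it equals $-\bar\lambda(\int g_i\Psi)\Delta_l^T/|\Delta_l|^2$, whose Frobenius norm is at most $\bar\lambda t_j$. These means sum to at most $CN/k$ in each cell. Doob's inequality for the centred part gives

$$\gamma^2E\max_i\|H_i\|_F^2\le C\,\frac kn\Big(\frac{N^2}k+nJ\Big)\le\frac{CN^2}n,$$

where we used $kJ\le Cn^{11/15}\le CN^2/n$.

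By Lemma A.5, given the record, $\xi-\hat\xi_i$ is centred normal with covariance at most $\gamma^2I$. As $\tanh$ is 1-Lipschitz,

$$E|\hat\theta_i-\bar\theta_i|^2\le C\tau^4N^2/n\le Cc^4/n.\tag{A.12}$$

A centred normal vector $Z$ satisfies $P(|Z|^2>xE|Z|^2)\le2e^{-x/4}$. Apply this conditionally for each $i$ and take a union bound. With (A.11), we obtain

$$\max_i|\hat\theta_i-\bar\theta_i|=O_p\big(\tau^2N\sqrt{\log n/n}\big)=O_p\big(\delta_*\sqrt{\log n/J}\big)=o_p(\delta_*).\tag{A.13}$$

*Step 2: truncation is unlikely.* Under $Q_1$, the increments of $S_i(\xi)$ are $\varphi_i\{\varepsilon_i+g_i(X_{i1})T_{i1}\}$, and $|g_i(X_{i1})T_{i1}|\le C$. Their conditional means vanish in the first $m$ blocks and have norm at most $\bar\lambda A_j$ in block $j>m$.

Let $S_i^\circ$ be the martingale part of $S_i(\xi)$. Then $E\max_{i\in I_j}|S_i^\circ|^2\le CjNJ$. Since $A_j$ grows geometrically, for $i\in I_j$ and $j>m$ we have

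$$|\bar\theta_i|\le C\tau^2(NA_j+|S_i^\circ|)\le Cc^2A_j+C\tau^2|S_i^\circ|.$$

Take $c$ small enough that $Cc^2\le1/3$. Note that $jNv_*^2=j/(m+1)\le j-m$. Chebyshev's inequality, (A.1), (A.11) and (A.13) now give

$$Q_1(i^*\le n)\le\sum_{j>m}\frac{C\tau^4jNJ}{A_j^2}+o(1)\le Cc^4\sum_{j>m}(j-m)\rho^{j-m}+o(1)\le Cc^4+o(1).$$

*Step 3: the divergence is small.* Let $Q'$ use the conditional laws of $Q_1$ before $i^*$, and those of $\bar P$ from $i^*$ onward. Its total variation distance from $Q_1$ is at most $Q_1(i^*\le n)$.

Given $\xi$ and the preceding record, $Q'$ and $\bar P$ differ only in the laws of the responses with $i<i^*$. Under $\bar P$ such a response is a mixture of two normal laws. After subtracting $\chi_i^T\xi_{l(i)}$, Lemma A.6 applies with $|y|=\tau|\varphi_i|\le Cr$. The chain rule gives

$$\mathrm{KL}(Q'\|\bar P)\le C\sum_{i\le mN}E|\bar\theta_i|^2+C\sum_{i>mN}E|\hat\theta_i-\bar\theta_i|^2+Cnr^4.$$

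The first sum is at most $C\tau^4J(mN)^2\le Cc^4$, by (A.10) and (A.11). The second is at most $Cc^4$, by (A.12). The last term tends to zero.

It follows from Lemma A.5 that the laws of the data under $Q_0$ and $\bar P$ are within $Cc^2+o(1)$ in total variation. Since $c$ can be taken arbitrarily small, this proves (iii). ■

**Proof of Corollary 1.** Since $\delta_*\ge v_*\ge n^{-1/2}$, each rate in Theorem 4 is univariate exactly when $\delta_*=O(n^{-1/2})$. The same inequalities give $m_0\ge M-M_c$.

If $\limsup M_c/M<1$, then $m_0\asymp M\to\infty$, and $\delta_*<v_{m_0-1}/\rho=O(n^{-1/2})$.

Conversely, suppose that $\delta_*\le Cn^{-1/2}$. Then $M-m_0\ge M_c-O(1)$. Also $m_0\ge M/C^2$, because $v_*\le\delta_*$. As $M_c\to\infty$, these two inequalities imply $\limsup M_c/M<1$. ■

**Proof of Theorem 5.** For the upper bound take $m=\lfloor M-M_c-\sqrt{\log n}\rfloor$. Then $m\to\infty$, $\delta_m=o(v_m)$ and $nV_m\to1/\{\lambda(1-\pi_0)\}$. Apply the first part of Theorem 2 to $\int\hat f_1$.

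For the lower bound take $m=\lceil M-M_c+\sqrt{\log n}\rceil$, so that $\sqrt n\,\delta_m\to\infty$. Put $g_i=g\equiv2x/\sqrt n$ for $i>mN$. Then (A.2) holds. The likelihood ratio of $P_g$ to $Q_1$ involves only the first $mN$ responses, for which $T_{i1}^2=\lambda_n$. It is therefore that of a standard normal shift of size $2z_n$, where $z_n=x(\lambda_nm/M)^{1/2}/\sigma$. By Lemma A.5, every estimator satisfies

$$Q_0(\hat\theta\ge x/\sqrt n)+P_g(\hat\theta-g\le-x/\sqrt n)\ge2\Phi(-z_n).$$

Since $z_n\to x\sqrt{\lambda(1-\pi_0)}/\sigma$, the theorem follows. ■

**Proof of Proposition 1.** In case (i), split each block into its $L$ residue classes modulo $L$. Within a class, the matrices $N^{-1}\{\phi_i\phi_i^T-E(\phi_i\phi_i^T|\mathcal F_{i-L})\}$ are martingale differences, with $R\le CK/N$ and $w\le CK/(NL)$.

Put $x=\min(\lambda'-\lambda,\Lambda-\Lambda')$. The norm of a class sum exceeds $x/L$ with probability at most $CK\exp\{-cN/(KL)\}$ for some $c>0$. Since $N/(KL)\ge n^{1/5}/\log^2n$, a union bound proves A3.

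In case (ii), take $L=\lfloor n^{1/5}\rfloor$. By Berbee's (1979) coupling, a class of $n'$ design points spaced $L$ apart can be replaced by independent copies, except on an event of probability at most $n'\beta(L)$. These probabilities sum to at most $n\beta(L)=o(1/n)$, and the preceding bound applies to the copies. ■
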